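# Short Routes Between Equivalence Classes in the Presence of Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the completeness theorem behind Greedy PAG Search [Claassen and Bucur, 2022], which states that four operators connect all Markov equivalence classes of maximal ancestral graphs on $n$ vertices, in up to $\Theta(n^3)$ steps. We show that two operators suffice, with at most four candidates per pair of vertices. They build any class with $e$ edges in exactly $e$ steps, and join any two classes in at most $n(n-1)$ steps. They remain complete under sparsity constraints and when selection bias is excluded, and they list all classes without selection bias with polynomial delay. When new triples may be oriented freely, we determine the diameter of the search space exactly, and every distance up to a factor of twice the maximum degree. A graph on 15 vertices shows that the route in the original proof need not exist.

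## 1 INTRODUCTION

Score-based causal discovery looks for a good graph by making small changes to a current one. Since Markov equivalent graphs encode the same independences, it is natural to let each change lead to a different equivalence class. For directed acyclic graphs (DAGs) this is well understood. Chickering [2002a,b] developed operators on classes and proved that greedy equivalence search is consistent. He et al. [2013] showed that six types of operator connect all classes within a given edge budget. Restadh [2023] studied diameters for the larger moves given by the characteristic imset polytope.

With latent confounders, maximal ancestral graphs (MAGs) take the place of DAGs. Their classes depend on certain shielded colliders as well as on v-structures. As a result, inserting one edge can lead to $2^{\Omega(n^2)}$ different classes (Appendix A). A practical search must ignore almost all of these, and it is then unclear whether every class can still be reached.

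**Towards complete operators for MAGs**

The closest earlier work is Greedy PAG Search (GPS) of Claassen and Bucur [2022], whose submitted version supplies the numbering used here. They describe a class by its skeleton and two lists $\mathfrak C,\mathfrak D$ of colliders and noncolliders. Their Theorem 1 states that two edge operators and two collider operators are sound and complete. Their Corollary 5 bounds the number of steps by
$$\Delta E+|\mathfrak C_1(0)|+|\mathfrak C_2|,$$
where $\Delta E$ counts differing adjacencies and $\mathfrak C_1(0)$ is the set of v-structures of the starting class. The proposed route removes every collider, edits the resulting undirected graph, and then creates the target colliders.

This bound can be cubic in $n$. The route also passes through classes with selection bias, which GPS cannot score. Claassen and Bucur leave open the problem of finding a route that avoids the undirected graph and keeps shared colliders. Later, Hu and Evans [2024] refined the moves. They assume the MAG analogue of Meek's conjecture, and obtain polynomial running time by bounding the degree, the head size and the number of discriminating paths. Our results do not use that conjecture.

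The table compares Theorem 1 below with the GPS statement, for classes with $e_1$ and $e_2$ edges.

| | GPS | Theorem 1 |
|---|---|---|
| operator types | four | two |
| candidates per step, worst case | $\Theta(n^3)$ | at most $2n(n-1)$ |
| steps from the empty class | at most $e_2+\lvert\mathfrak C_2\rvert$ | $e_2$ (optimal) |
| worst-case bound between two classes | $\Theta(n^3)$ | $e_1+e_2\le n(n-1)$ |
| route avoids selection bias if its ends do | no | yes |

The main idea is to insert undirected and bidirected edges first, and directed edges in topological order of their heads. In this order an insertion never adds a shielded collider to the list, and the new v-structures are described by one bit at each endpoint.

Sections 2 and 3 give the notation and this structural fact. Section 4 derives short routes, including routes that keep shared colliders. Section 5 turns them into a listing algorithm. Section 6 shows that the default rule of GPS cannot give the same guarantees. All proofs are in Appendix B.

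## 2 NOTATION AND TERMINOLOGY

All graphs have the same $n$ vertices, and $N=\binom n2$. A *mixed graph* has at most one edge per pair, with a tail or an arrowhead at each end. If $x\to y$, then $x$ is a *parent* of its *child* $y$. If $x\leftrightarrow y$, they are *spouses*. We write $\mathrm{An}(X)$ for the set of ancestors of $X$, including $X$.

A *triple* $\langle a,b,c\rangle$ is a path with two edges and *centre* $b$, identified with its reverse. Its *status* is *collider* if both marks at $b$ are arrowheads, and *noncollider* otherwise. It is *unshielded* if $a$ and $c$ are nonadjacent. A *v-structure* is an unshielded collider. A path $\langle x,q_1,\dots,q_k,b,y\rangle$ with $k\ge1$ is *discriminating* for $b$ if $x,y$ are nonadjacent and each $q_i$ is a collider on it and a parent of $y$.

A mixed graph is *ancestral* if no edge has an arrowhead at an ancestor of its other endpoint, and no vertex has both an arrowhead and an undirected edge. An *inducing path* has at least one interior vertex, and every interior vertex is a collider and an ancestor of an endpoint. An ancestral graph is a *MAG* if and only if no inducing path joins nonadjacent vertices [Richardson and Spirtes, 2002]. A MAG is *directed* if it has no undirected edges, which is the case without selection bias. We use the following fact from the same paper, and recall its short proof in Appendix B.

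**Lemma 1** *Let $\langle x,q_1,\dots,q_k,y\rangle$ be an inducing path in an ancestral graph. Then $q_1\in\mathrm{An}(y)$, $q_k\in\mathrm{An}(x)$, and all edges of the path are bidirected. If $x$ and $y$ are adjacent, then $x\leftrightarrow y$.*

In the expressions $H\subseteq G$, $G_1\cap G_2$ and $G_1\triangle G_2$, graphs are sets of edges with their marks. The graph $G-f$ lacks the edge $f$. The graph $G-X$ lacks all edges meeting the vertex set $X$. Subgraphs of ancestral graphs are ancestral.

## 3 EQUIVALENCE CLASSES UNDER EDGE INSERTION

### 3.1 TRIPLES WITH ORDER

We use the recursion of Claassen and Bucur [2022, Definition 2], applied to arbitrary mixed graphs. We call their triples with order *listed*.

**Definition 1** *The listed triples of a mixed graph $G$ are generated by two rules.*

- *(T0) Every unshielded triple is listed.*
- *(T1) If $\langle q,a,b\rangle$ is a listed collider, $\langle q,a,c\rangle$ is a listed noncollider, and $b$ is adjacent to $c$, then $\langle a,b,c\rangle$ is listed.*

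*Let $\mathcal M(G)=\langle\mathcal S,\mathfrak C,\mathfrak D\rangle$ consist of the skeleton, the listed colliders and the listed noncolliders.*

**Lemma 2** [Claassen and Bucur, 2022, Corollary 3; building on Ali et al., 2009] *MAGs $G$ and $G'$ are Markov equivalent exactly when $\mathcal M(G)=\mathcal M(G')$.*

We therefore identify a class with its value $\mathcal M$. Arc augmentation of the partial ancestral graph (PAG) gives a member $R(\mathcal M)$ whose undirected and bidirected edges occur in every member [Zhang, 2008, Theorem 2]. We break ties by a fixed vertex order, so $R(\mathcal M)$ depends only on the class.

### 3.2 THE CORE GRAPH

The following is a variant of the core PAG of GPS.

**Definition 2** *The core graph $K(\mathcal M)$ has skeleton $\mathcal S$. Both marks at the centre of each triple in $\mathfrak C$ are arrowheads, and all other marks are tails.*

The core graph need not be ancestral. The next lemma shows that such a graph can still identify a class.

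**Lemma 3** *Let $G$ and $Q$ be mixed graphs with the same skeleton. Suppose that every arrowhead of $Q$ occurs in $G$, and every triple in $\mathfrak C(G)$ is a collider in $Q$. Then $\mathcal M(Q)=\mathcal M(G)$.*

### 3.3 TERMINAL EDGES

**Definition 3** *An edge of a MAG is terminal if it has the form $p\to z$ with $z$ childless, or if the MAG has no directed edges.*

Every MAG with an edge has a terminal edge. If there are directed edges, take the last edge of a longest directed path.

**Lemma 4** *Let $f$ be a terminal edge of a MAG $G$. Then $G-f$ is a MAG. Every triple in $\mathfrak C(G)$ either belongs to $\mathfrak C(G-f)$ or is a v-structure containing $f$.*

## 4 ROUTES BETWEEN EQUIVALENCE CLASSES

### 4.1 THE GPS OPERATORS

We formalize the four operators as follows.

- *AddEdge* and *DeleteEdge* change one adjacency. Triples listed both before and after the step keep their status.
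- *MakeCollider* and *MakeNoncollider* switch the status of a listed triple with centre $z$, and keep the skeleton. They edit marks only at $z$, and only on the two edges of that triple or on undirected edges. Triples listed both before and after the step keep their status unless an edited mark is at their centre.

Post-validation accepts a result only if it equals $\mathcal M(G)$ for some MAG $G$. This makes the operators sound.

Newly listed triples also need a status. With *free choice*, all possibilities are tried. With the *strict default*, all new triples are noncolliders, as stated in the proof of the GPS theorem. With the *inheriting default* of Section 4.2 of that paper, a new triple is a noncollider unless marks already in the core PAG make it a collider. Under both defaults, an unshielded triple containing a newly inserted edge is a noncollider.

### 4.2 TWO OPERATORS SUFFICE

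We let each endpoint of a new edge choose its own default. This resembles allowing only the two extreme subsets in the Insert operator of Chickering [2002b].

**Definition 4 (restricted operators)**

- **AddEdge**$(x,y,Z)$, *for nonadjacent $x,y$ and $Z\subseteq\{x,y\}$. Insert $x-y$ into $K(\mathcal M)$. Make a collider of every unshielded triple that contains the new edge and has its centre in $Z$. Call the result $Q$. Accept $\mathcal M(Q)$ if it is the class of a MAG and no triple has moved between $\mathfrak C$ and $\mathfrak D$.*
- **DeleteEdge**$(f)$. *Accept $\mathcal M(R(\mathcal M)-f)$ if $R(\mathcal M)-f$ is a MAG.*

Both are special cases of the GPS edge operators with free choice. Together they propose at most $4N$ candidates.

Call a family $\mathcal F$ of MAGs *monotone* if, along with $G$, it contains every MAG whose adjacencies, undirected edges and bidirected edges are subsets of those of $G$. Examples are all MAGs, directed MAGs and DAGs. Upper bounds on the degree, the number of edges or the size of bidirected components also define monotone families, as do forbidden adjacencies and any combination of these constraints. The *space of $\mathcal F$* is the set of classes with a member in $\mathcal F$.

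**Theorem 1** *The restricted operators are sound and complete on the space of every monotone family. More precisely:*

1. *For each class $\mathcal M$ in the space with $e$ edges, there is a sequence $\mathcal M^0,\dots,\mathcal M^e=\mathcal M$ in the space that starts at the empty class. AddEdge leads from $\mathcal M^i$ to $\mathcal M^{i+1}$, and DeleteEdge leads back. Every m-separation of $\mathcal M^{i+1}$ holds in $\mathcal M^i$.*
2. *Any class with $e_1$ edges can be transformed into any class with $e_2$ edges in at most $e_1+e_2$ steps within the space.*
3. *On the space of classes with at most $k\le N/2$ edges, the diameter is exactly $2k$. No operators that change at most one adjacency per step give a smaller diameter.*

The models in part 1 are nested, so the maximized likelihood never decreases along the sequence.

### 4.3 KEEPING SHARED STRUCTURE

For similar classes, a route through the empty class is wasteful. Free choice allows shorter routes. A *plain step* passes in either direction between $\mathcal M(G)$ and $\mathcal M(G-f)$, where both graphs are MAGs. It is an application of a GPS edge operator with free choice.

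The first part of the next lemma parallels a result for chordal graphs [Rose et al., 1976]. Completions of ancestral graphs were studied by Richardson and Spirtes [2002, Section 5].

**Lemma 5** *(a) If $H\subseteq G$ are MAGs, the edges of $G\setminus H$ can be deleted one at a time so that every intermediate graph is a MAG. (b) The intersection of two MAGs is a MAG. (c) Every MAG $G$ is contained in a complete MAG, which can be chosen directed if $G$ is.*

**Lemma 6** *Let $G,G'$ be MAGs and $X$ a vertex set. Then $G-X$ is a MAG, and its listed triples are listed in $G$. Suppose that $G$ and $G'$ have the same adjacencies outside $X$, and agree on the status of every triple that avoids $X$ and is listed in both. Then $\mathcal M(G-X)=\mathcal M(G'-X)$.*

In particular, $\mathcal M-X:=\mathcal M(G-X)$ does not depend on the member $G$. For two classes $\mathcal M_1,\mathcal M_2$, define:

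- $\tau$, the least $|X|$ with $\mathcal M_1-X=\mathcal M_2-X$;
- $\kappa$, the number of triples listed in both classes with different status;
- $\delta$, their distance under plain steps;
- $\delta^*$, their distance under all four GPS operators with free choice.

**Theorem 2** *Let $G_1,G_2$ be any members of $\mathcal M_1,\mathcal M_2$, with $e_1,e_2$ edges and maximum degree at most $d$.*

1. *$\delta\le|G_1\triangle G_2|$.*
2. *$\delta\le\min\{e_1+e_2,\;2N-e_1-e_2\}$. The spaces of all MAGs and of directed MAGs have diameter exactly $\binom n2$, under both $\delta$ and $\delta^*$.*
3. *$\tau\le\delta^*\le\delta\le2d\tau\le2d(\Delta E+\kappa)$.*

*The routes in parts 1 and 3 stay in every monotone family containing $G_1$ and $G_2$. The route in part 3 keeps all listed triples of $\mathcal M_1-X$, with their status, for a set $X$ attaining $\tau$.*

Part 3 answers the question about shared colliders, since its bound counts only disagreements. For bounded degree, its route is within a constant factor of the shortest route for every pair of classes.

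## 5 LISTING THE SEARCH SPACE

For a nonempty class $\mathcal M$, let $f$ be the first terminal edge of $R(\mathcal M)$ in a fixed order, and put
$$\pi(\mathcal M)=\mathcal M(R(\mathcal M)-f).$$
The proof of Theorem 1 shows that $\pi$ defines a spanning tree of the space, rooted at the empty class. Each class has at most $4N$ children. We can therefore apply reverse search [Avis and Fukuda, 1996]. Chen et al. [2016] gave a related tree for DAG classes, which grows by appending sinks.

**Algorithm 1** List$(\mathcal M)$

1. Output $\mathcal M$.
2. Find the results $\mathcal M'$ of restricted AddEdge that lie in the space and satisfy $\pi(\mathcal M')=\mathcal M$.
3. Call List$(\mathcal M')$ once for each distinct result.

**Theorem 3** *Let $\mathcal F$ be a nonempty monotone family of directed MAGs with a polynomial-time membership test. Started at the empty class, Algorithm 1 outputs every class in the space of $\mathcal F$ exactly once. It can be implemented with delay and memory polynomial in $n$.*

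No bound on the degree or on the number of discriminating paths is needed.

## 6 COMPARISON WITH THE GPS DEFAULT

Let $F$ have the 15 vertices $r_i$, $c_j$ and $s_{ij}$, with indices modulo 3. Its 63 edges are
$$r_i\leftrightarrow c_j,\qquad r_i\to s_{ij}\leftarrow c_j,\qquad r_{i-1}\leftrightarrow s_{ij}\leftrightarrow c_{j-1}$$
for all $i,j$, together with $s_{ij}\leftrightarrow s_{kl}$ whenever $i\ne k$ and $j\ne l$.

**Proposition 7** *The graph $F$ is a directed MAG with the following properties.*

1. *No collider operator leads into or out of $\mathcal M(F)$, even with free choice.*
2. *Under either default, only DeleteEdge can lead into $\mathcal M(F)$. So the four operators are incomplete on the space of classes with at most 63 edges.*
3. *Under the strict default, no operator leads into $\mathcal M(F)$.*

By part 1, the route in the original completeness proof can neither start nor end at $\mathcal M(F)$. By part 3, the original theorem fails under the strict default. By part 2, neither default can satisfy our Theorem 1, even with the help of the collider operators.

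## 7 CONCLUSION

One binary choice at each end of a new edge makes the edge operators complete, with quadratically many candidates and routes of optimal length from the empty class. With free choice, the diameter is $\binom n2$, and on sparse graphs distance is governed by the number of vertices needed to cover the disagreements.

These results concern reachability. They do not show that a greedy search follows the routes. We also leave open whether the inheriting default is complete on the unconstrained space, and where between $N$ and $2N$ the diameter of the restricted operators lies on that space.

## A REMARK ON THE SIZE OF NEIGHBOURHOODS

Partition the vertices into $\{x\}$, $\{q\}$, $B$ and $Y$. Make $B\cup\{q\}$ and $Y$ bidirected cliques, and add $q\to y$ for all $y\in Y$. For each $b\in B$ and $y\in Y$, choose either $b\to y$ or $b\leftrightarrow y$. All these graphs are MAGs without unshielded triples, so they lie in one class.

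Now add $x\to q$. The result is ancestral. It is maximal by Lemma 1, because every nonadjacent pair contains $x$, which has no spouse. Rule (T1) lists each triple $\langle q,b,y\rangle$, and its status records the choice made for $b,y$. A single insertion therefore has at least $2^{\lfloor(n-2)^2/4\rfloor}$ outcomes when $B$ and $Y$ are balanced.

For degree at most $d$, however, plain steps at a given pair $x,y$ have only $2^{O(d^4)}$ outcomes. Two MAGs are equivalent if they have the same skeleton and v-structures, and agree on the status of $b$ on every path that is discriminating for $b$ in both [Spirtes and Richardson, 1997]. All outcomes have the same class after removal of $x$, so they agree on such triples and paths when these avoid $x$. The remaining ones lie within distance three of $x$, where there are $O(d^4)$ marks. For fixed $d$, the routes in parts 1 and 3 of Theorem 2 thus also use neighbourhoods of size $O(n^2)$.

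## B PROOFS

**Proof of Lemma 1.** The arrowhead at $q_1$ on the edge to $x$ gives $q_1\notin\mathrm{An}(x)$, so $q_1\in\mathrm{An}(y)$. Likewise $q_k\in\mathrm{An}(x)\setminus\mathrm{An}(y)$. Hence neither endpoint is an ancestor of the other. This excludes $x\to q_1$ and $y\to q_k$, so the path is bidirected. It also excludes a directed edge between $x$ and $y$. An undirected edge is excluded because $x$ has an arrowhead. ∎

**Proof of Lemma 3.** Every triple listed in $G$ has the same status in $Q$. For colliders this is assumed, and for noncolliders it holds because $Q$ has no extra arrowheads. Rule (T0) lists the same triples in both graphs. By induction, each round of (T1) has the same premises in both graphs, and so lists the same triples. ∎

**Proof of Lemma 4.** Whenever (T1) applies in an ancestral graph, $a$ has arrowheads on its edges to $q$ and $b$. It then has a tail on its edge to $c$, and this edge cannot be undirected. So
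$$q*\!\!\to a\leftarrow\!\!*\,b\qquad\text{and}\qquad a\to c.\tag{1}$$

Suppose that $G$ has no directed edges. Then $G-f$ has no inducing paths, so it is a MAG. By (1), $\mathfrak C(G)$ consists of v-structures. Those not containing $f$ remain v-structures in $G-f$.

Now let $f$ be $p\to z$ with $z$ childless. An inducing path in $G-f$ is inducing in $G$. By maximality and Lemma 1, its ends are joined in $G$ by a bidirected edge. That edge is not $f$, so $G-f$ is a MAG.

Consider an application of (T1) in $G$. By (1), $a$ has a child, so $a\ne z$. The only arrowhead of $f$ is at $z$, so neither $qa$ nor $ab$ is the edge $f$. We draw two conclusions.

*Every triple listed in $G$ that does not contain $f$ is listed in $G-f$.* We use induction on its derivation. The claim is clear for (T0). Suppose $\langle a,b,c\rangle$ comes from (T1). If $a\to c$ is $f$, then the triple is unshielded in $G-f$, hence listed. Otherwise neither premise contains $f$. Both premises are then listed in $G-f$ with unchanged status, and (T1) applies there.

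*Every triple produced by (T1) that contains $f$ is a noncollider.* Its edge $bc$ must be $f$. If $b=z$ and $c=p$, then $a\to p\to z$. This contradicts the arrowhead at $a$ on the edge to $b=z$. So $b=p$, and the triple has a tail at its centre.

Together the two statements prove the lemma. ∎

**Proof of Theorem 1.** Soundness is part of Definition 4. Let $\mathcal M$ be a nonempty class in the space, and put $G=R(\mathcal M)$. Let $f$ be the first terminal edge of $G$, with ends $x,y$, and put $H=G-f$. By Lemma 4, $H$ is a MAG. Monotonicity gives $G\in\mathcal F$ and then $H\in\mathcal F$. So DeleteEdge leads from $\mathcal M$ to $\pi(\mathcal M)=\mathcal M(H)$ within the space.

Let $Z$ be the set of ends at which $f$ has an arrowhead. A vertex of $Z$ has no child and no undirected edge in $G$, so all marks at it are arrowheads. Let $Q$ be the graph that AddEdge$(x,y,Z)$ constructs from $\mathcal M(H)$.

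Each arrowhead of $Q$ comes from $K(\mathcal M(H))$ or lies at a vertex of $Z$. In both cases it occurs in $G$. By Lemma 4, each triple in $\mathfrak C(G)$ belongs to $\mathfrak C(H)$, or is a v-structure that contains $f$ and so has its centre in $Z$. In both cases it is a collider in $Q$. Lemma 3 gives $\mathcal M(Q)=\mathcal M(G)$. Since $H\subseteq G$, no triple changes status, and the step is accepted.

An m-connecting path in $H$ is m-connecting in $G$ given the same set. So every m-separation of $G$ holds in $H$. Iterating $\pi$ proves part 1.

For part 2, descend from the first class to the empty class and ascend to the second.

For part 3, the upper bound follows from part 2. Since $2k\le N$, there are two DAGs with $k$ edges each and no common adjacency. Every route between their classes must change $2k$ adjacencies. ∎

**Proof of Lemma 5.** (a) By induction it suffices to find one edge $f\in G\setminus H$ such that $G-f$ is a MAG. By Lemma 1, any directed or undirected edge will do. So assume that all edges of $G\setminus H$ are bidirected. Then $G$ and $H$ have the same ancestor relation.

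Choose $f=x\leftrightarrow y$ in $G\setminus H$ with $|\mathrm{An}(\{x,y\})|$ least. If $G-f$ is not maximal, it contains an inducing path between $x$ and $y$. Each edge $uv$ of this path satisfies $\mathrm{An}(\{u,v\})\subseteq\mathrm{An}(\{x,y\})$.

The inclusion is strict. Indeed, neither $x$ nor $y$ is a proper ancestor of a vertex in $\mathrm{An}(\{x,y\})$, so equality would force $\{u,v\}=\{x,y\}$. By the choice of $f$, the whole path lies in $H$. It is inducing there and has nonadjacent ends, a contradiction.

(b) An inducing path in $G_1\cap G_2$ is inducing in both graphs. By Lemma 1, its ends are joined by a bidirected edge in both, and hence in the intersection.

(c) Let $U$ be the set of vertices on undirected edges. Join each nonadjacent pair as follows.

- Inside $U$, use an undirected edge.
- Between $U$ and its complement, use an edge directed out of $U$.
- Outside $U$, use $x\to y$ if $x$ is an ancestor of $y$, and $x\leftrightarrow y$ if neither is an ancestor of the other.

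No vertex of $U$ has an arrowhead, and ancestor relations outside $U$ are unchanged. So the graph is ancestral. Being complete, it is maximal. ∎

**Proof of Lemma 6.** An inducing path in $G-X$ avoids $X$ and is inducing in $G$. Its ends are therefore adjacent in $G$, and also in $G-X$. Every application of (T0) or (T1) in $G-X$ is valid in $G$, which gives the claim about listed triples.

Rule (T0) lists the same triples in $G-X$ and $G'-X$. Suppose the same triples have been listed after some number of rounds. They avoid $X$ and are listed in both $G$ and $G'$, so their statuses agree. The next round of (T1) therefore also lists the same triples. Induction completes the proof. ∎

**Proof of Theorem 2.** For part 1, use Lemma 5(a,b) to descend from $G_1$ to $G_1\cap G_2$ and ascend to $G_2$.

For part 2, the route through the empty graph has $e_1+e_2$ steps. All complete MAGs lie in one class, since they have no listed triples. By Lemma 5(a,c), there is a route through that class with $(N-e_1)+(N-e_2)$ steps. The shorter of the two routes has at most $N$ steps. Both use only directed MAGs if $G_1$ and $G_2$ are directed. The empty and complete classes differ in $N$ adjacencies, which gives the lower bound.

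For part 3, consider one GPS step from $\mathcal M$ to $\mathcal M'$. Let $z$ be an end of the changed edge, or the centre of the switched triple. Lemma 6 gives $\mathcal M-X=\mathcal M'-X$ for every $X$ containing $z$. Collecting one such vertex for each step of a shortest route shows that $\tau\le\delta^*$. Plain steps are GPS steps, so $\delta^*\le\delta$.

Let $X$ attain $\tau$. By Lemma 5(a), at most $d|X|$ deletions lead from $G_1$ to $G_1-X$. This graph is in the same class as $G_2-X$, from which at most $d|X|$ insertions lead to $G_2$. Hence $\delta\le2d\tau$. Every graph $H$ on this route has $\mathcal M(H-X)=\mathcal M_1-X$. By Lemma 6, it keeps the listed triples of that class.

Finally, let $X$ contain one end of each differing adjacency and the centre of each of the $\kappa$ conflicting triples. Lemma 6 gives $\tau\le\Delta E+\kappa$.

The routes in parts 1 and 3 use only subgraphs of $G_1$ and $G_2$, so they stay in any monotone family containing both. ∎

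**Proof of Theorem 3.** By the proof of Theorem 1, the algorithm is a depth-first traversal of a spanning tree of depth at most $N$, with at most $4N$ children per class. It remains to compute the children in polynomial time. We use two known facts about a directed MAG $G$.

- The orientation rules $\mathcal R0$–$\mathcal R4$ are sound, and their output suffices to construct $R(\mathcal M(G))$ [Zhang, 2008; Hu and Evans, 2024, Section 3.1]. This takes polynomial time. The inputs are the skeleton, the v-structures, and answers to queries for the status of $b$ on a path discriminating for $b$ in $G$.
- Nonadjacent $u,v$ are m-separated by $\mathrm{An}(\{u,v\})\setminus\{u,v\}$ [Richardson and Spirtes, 2002]. Suppose they are the ends of an unshielded triple with centre $b$, or of a path discriminating for $b$. Then $b$ lies in every separating set if it is a noncollider there, and in none otherwise [Spirtes and Richardson, 1997].

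By the first fact, $R$ and $\pi$ can be computed in polynomial time from any directed member.

Let $\mathcal M'$ be a child of $\mathcal M$. Put $G=R(\mathcal M')$, and let $f$ be its first terminal edge. We show how to compute a member of $\mathcal M'$ from $R(\mathcal M)$ and $f$ alone.

If $f$ is bidirected, then $G$ is the bidirected graph on the new skeleton. Otherwise $f$ is $p\to z$ with $z$ childless. The v-structures of $G$ are those of the graph $Q$ built by AddEdge$(p,z,\{z\})$. Consider a query $\langle x,q_1,\dots,q_k,b,y\rangle$. No $q_i$ equals $z$, because each has a child. So only the last edge of the path can be $f$. There are three cases.

- If $b=z$, then $b$ is a collider.
- If $b\ne z$ and the last edge is $f$, then $b=p$ is a noncollider.
- Otherwise the path lies in $G-f$. If $f$ is one of the edges $q_i\to y$, shorten the path to start at $q_i$. The resulting path is discriminating for $b$ in $G-f$, or is an unshielded triple there. Since $G-f$ is equivalent to $R(\mathcal M)$, the second fact answers the query from $R(\mathcal M)$.

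Run this procedure for each of the at most $3N$ choices of $f$. Discard any run that fails or does not produce a directed MAG. Keep a resulting class $\mathcal M'$ only if $R(\mathcal M')\in\mathcal F$ and $\pi(\mathcal M')=\mathcal M$. Remove duplicates using Lemma 2. The classes that remain are exactly the children. ∎

**Proof of Proposition 7.** The graph $F$ is invariant under shifting either index, and under exchanging the two indices together with the letters $r$ and $c$.

*The graph is a MAG.* Directed paths have at most one edge, so $F$ is ancestral. By Lemma 1, each end of an inducing path has a spouse that is a parent of the other end. Only the $s$-vertices have parents. Up to symmetry, their only nonadjacent pair is $s_{00},s_{10}$. The parents $r_1,c_0$ of $s_{10}$ are not spouses of $s_{00}$. So $F$ is maximal.

*The unshielded triples centred at a vertex determine all marks at it.* The neighbours of $s_{00}$ split into the nonadjacent pairs
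$$\{r_0,r_2\},\quad\{c_0,c_2\},\quad\{s_{11},s_{12}\},\quad\{s_{21},s_{22}\}.$$
Each pair forms a v-structure at $s_{00}$. At $r_0$, the three v-structures $\langle s_{1j},r_0,c_{j+1}\rangle$ fix all six arrowheads. The unshielded noncolliders $\langle s_{1j},r_0,s_{0j}\rangle$ then fix the three tails.

*Part 1.* Suppose a collider operator with centre $z$ leads between $\mathcal M(F)$ and $\mathcal M(G)$, in either direction, for some MAG $G$. We show that $G=F$, a contradiction.

By the preceding paragraph, $G$ and $F$ have the same marks at all vertices other than $z$. Each of these vertices has an arrowhead, so $G$ has no undirected edge. The operator thus edits marks on at most two edges. In particular:

$(*)$ Three edge-disjoint unshielded triples cannot all change status.

Let $z=s_{00}$. As there are no undirected edges, $r_0\to z\leftarrow c_0$ holds in $G$. Suppose $z\to v$ for another neighbour $v$. Each of $c_2,s_{11},s_{12},r_2,s_{21}$ is a spouse of $r_0$ or $c_0$, so these choices violate ancestrality. If $v=s_{22}$, then
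$$s_{22}\leftrightarrow r_1\leftrightarrow c_2\leftrightarrow r_0\leftrightarrow s_{12}$$
is inducing, because $r_1\to s_{12}$, $c_2\to s_{22}$ and $r_0\to z\to s_{22}$. Its ends are nonadjacent, which violates maximality. Hence $G=F$.

Let $z=r_0$. If $z\to c_j$, then ancestrality forces $z\to s_{1j}$. Next, $z\to s_{1j}$ forces $z\to s_{1,j-1}$. Otherwise $z\leftrightarrow s_{1,j-1}$, hence $z\leftrightarrow c_{j-1}$, and
$$s_{1j}\leftrightarrow c_{j-1}\leftrightarrow z\leftrightarrow s_{1,j-1}$$
is an inducing path with nonadjacent ends. So the loss of any arrowhead at $z$ forces $z\to s_{1j}$ for all $j$. All three triples $\langle s_{1j},z,c_{j+1}\rangle$ then change status, contrary to $(*)$. Thus all six arrowheads remain.

Now $z\leftrightarrow s_{0j}$ forces $z\leftrightarrow s_{0,j+1}$. Otherwise
$$s_{0j}\leftrightarrow z\leftrightarrow c_j\leftrightarrow s_{0,j+1}$$
is an inducing path with nonadjacent ends. So the loss of any tail changes all three triples $\langle s_{1j},z,s_{0j}\rangle$, again contrary to $(*)$. Hence $G=F$.

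*Part 2.* Every edge of $F$ has an arrowhead, and we saw that every arrowhead lies in a v-structure. Under either default, a newly inserted edge lies in no v-structure. So AddEdge cannot produce $\mathcal M(F)$. With part 1, this leaves only DeleteEdge, applied to a class with 64 edges.

*Part 3.* Up to symmetry, the nonadjacent pairs are $\{r_0,r_1\}$, $\{r_0,s_{20}\}$ and $\{s_{00},s_{10}\}$. Each forms a v-structure with centre $c_2$. Suppose DeleteEdge at such a pair $u,v$ leads from $\mathcal M(G)$ to $\mathcal M(F)$. Under the strict default, $\langle u,c_2,v\rangle$ must already be listed in $G$.

Unshielded triples of $F$ whose ends are not $\{u,v\}$ have the same status in $G$. These still determine every mark at $c_2$. Indeed, each spouse of $c_2$ is nonadjacent to three other spouses, and each child of $c_2$ is nonadjacent to two spouses. They likewise determine the marks on edges of $F$ at every other $r$- or $c$-vertex. Each neighbour of $s_{00}$ is nonadjacent to at least two other neighbours, as the pairs above and the further pairs
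$$\{r_0,s_{21}\},\quad\{r_2,s_{12}\},\quad\{c_0,s_{22}\},\quad\{c_2,s_{11}\}$$
show. So the marks at the $s$-vertices are determined too, and $G$ is $F$ with one added edge $uv$.

The triple $\langle u,c_2,v\rangle$ is shielded in $G$, so it comes from (T1). By (1), the added edge is directed. We rule out each direction.

- For $\{r_0,r_1\}$: the edge $r_0\to r_1$ makes $r_0$ an ancestor of its spouse $s_{10}$. The edge $r_1\to r_0$ makes $s_{00}\leftrightarrow r_2\leftrightarrow c_0\leftrightarrow r_1\leftrightarrow s_{20}$ an inducing path with nonadjacent ends.
- For $\{r_0,s_{20}\}$: the edge $s_{20}\to r_0$ makes $c_0$ an ancestor of its spouse $r_0$. The edge $r_0\to s_{20}$ makes $s_{20}\leftrightarrow r_1\leftrightarrow c_0\leftrightarrow r_0\leftrightarrow s_{10}$ an inducing path with nonadjacent ends.
- For $\{s_{00},s_{10}\}$: the edge $s_{00}\to s_{10}$ makes $r_0$ an ancestor of its spouse $s_{10}$. The edge $s_{10}\to s_{00}$ makes $r_1$ an ancestor of $s_{00}$, so the path in the first case is again inducing.

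In every case $G$ is not a MAG. So DeleteEdge cannot produce $\mathcal M(F)$ either. ∎
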